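\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}[section]

\title{A Direct Hardness Proof for Identification\\ in Uncertain Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a causal effect can be computed from observational data depends on which edges the causal graph contains.
When the edges are uncertain, one may ask for the cheapest set of edges whose removal makes the effect identifiable.
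Akbari, Jamshidi, Mokhtarian, Vowels, Etesami and Kiyavash named this the edge ID problem.
They proved it NP-complete by composing two reductions, with an experimental design problem in between.
We give a single reduction from vertex cover.
It uses two copies of each vertex and one outcome variable, gives every edge weight one, and is verified in two short paragraphs.
A variant of the same argument recovers the logarithmic hardness of approximation, again with unit weights.
\end{abstract}

\section{Introduction}
A causal effect is \emph{identifiable} when the observational distribution and the causal graph together determine it.
If the graph is known, this property is well understood.
It can be tested in polynomial time, and it fails exactly in the presence of a graphical obstruction called a \emph{hedge} \cite{shpitser,huang}.
In practice, some edges are in doubt, and an analyst may wish to know the least objectionable way of assuming that enough of them are absent.
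Akbari et al.\ \cite{source} formalized this as the \emph{edge ID problem}, and their main theorem is that it is NP-complete.
A related question about a single edge can be answered efficiently: \cite{vaananen} gives a polynomial-time algorithm to list the edges whose refinement by a new observed variable yields identification.

The proof in \cite{source}, which is the only one we know of, has two stages.
(i) It imports the hardness of the minimum-cost intervention problem (MCIP) from \cite{mcip,mcip2}.
That result is a reduction from vertex cover in which each edge becomes a gadget with auxiliary vertices and eight edges.
(ii) It converts interventions into edge removals.
For this, each vertex outside the outcome set is split in two, all edges except one per split vertex receive infinite weight, and the hedges of the two graphs are shown to correspond.

We avoid the intermediate problem, the auxiliary vertices for edges, the infinite weights, and the correspondence between hedges.
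In our graph, every variable other than the outcome is a copy of a vertex of the vertex cover instance.
Any removed edge can therefore be charged to a vertex, and no edge needs protection.

Two ideas are borrowed.
Representing each covering constraint by a hedge is due to \cite{mcip,mcip2}.
Taking two copies of each vertex and joining them crosswise along the edges is the pattern of Karp's reduction from vertex cover to feedback arc set \cite{karp}.
Two copies joined by a bidirected edge also appear in stage (ii) above.

The contributions of this note are the following.
\begin{enumerate}[leftmargin=*]
\item We give a short, direct proof that the edge ID problem is NP-complete.
It relies only on the hardness of vertex cover and the classical identification results, on which the earlier proof also relies.
\item The proof shows that the problem is already hard with unit weights and a single outcome variable.
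Hence the two probabilistic problems of \cite{source} are hard even when all edges are equally likely.
\item We recover in the same way the logarithmic inapproximability that \cite{source} derives through MCIP.
This part is not needed for the main theorem.
\end{enumerate}

\section{Preliminaries}
An acyclic directed mixed graph (ADMG) $\G$ has a vertex set $V^\G$, directed edges $u\to v$ that form no directed cycle, and bidirected edges $u\leftrightarrow v$.
We write $E^\G$ for the set of its edges of both kinds, $\G[X]$ for the subgraph induced by $X\subseteq V^\G$, and $\G\setminus E$ for the result of removing the edges $E\subseteq E^\G$.
For $Y\subseteq V^\G$, let $Q[Y]=P(Y\mid do(V^\G\setminus Y))$.
We abbreviate $Q[\{y\}]$ to $Q[y]$.

\begin{definition}[Identifiability \cite{pearl}]
$Q[Y]$ is identifiable in $\G$ if any two causal models that are compatible with $\G$ and have the same positive distribution over $V^\G$ agree on $Q[Y]$.
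\end{definition}

Hedges are needed only for a single outcome variable.

\begin{definition}[Hedge \cite{shpitser}, in the form of \cite{mcip2}]
A set $X$ with $\{y\}\subsetneq X\subseteq V^\G$ is a hedge for $Q[y]$ in $\G$ if every vertex of $X\setminus\{y\}$ has both a bidirected path and a directed path to $y$ in $\G[X]$.
\end{definition}

We use the following classical results.
For part (a) with this form of the definition, see also \cite[Section 2]{elahi}.

\begin{fact}[\cite{shpitser,huang}]\label{fact:id}
(a) $Q[y]$ is identifiable in $\G$ if and only if $\G$ has no hedge for $Q[y]$.
(b) Given $\G$ and any $Y\subseteq V^\G$, identifiability of $Q[Y]$ in $\G$ can be decided in polynomial time.
\end{fact}

A \emph{vertex cover} of a simple undirected graph $\HH=(V^\HH,E^\HH)$ is a set of vertices that contains an endpoint of every edge.

\begin{fact}[\cite{karp}]\label{fact:vc}
Given $\HH$ and an integer $0\le k\le |V^\HH|$, it is NP-complete to decide whether $\HH$ has a vertex cover of size at most $k$.
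\end{fact}

\subsection{Problem setup}
Given $\G$ and $Y$, call $E\subseteq E^\G$ \emph{feasible} if $Q[Y]$ is identifiable in $\G\setminus E$.

\begin{definition}[Edge ID problem \cite{source}]
The input is an ADMG $\G$, a set $Y\subseteq V^\G$, and a weight $w_e\ge0$ for each $e\in E^\G$.
The task is to find a feasible set $E$ that minimizes $\sum_{e\in E}w_e$.
\end{definition}

In \cite{source}, this problem arises from a model in which each edge $e$ of $\G$ is present in the true graph independently with a given probability $p_e$.
Two questions are posed there.

\begin{problem}\label{pb:1}
Find a feasible $E$ that maximizes the probability that the true graph equals $\G\setminus E$, namely $\prod_{e\in E}(1-p_e)\prod_{e\in E^\G\setminus E}p_e$.
\end{problem}

\begin{problem}\label{pb:2}
Find a feasible $E$ that maximizes the probability that the true graph is a subgraph of $\G\setminus E$, namely $\prod_{e\in E}(1-p_e)$.
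\end{problem}

As usual, NP-completeness refers to the decision versions.
These ask whether some feasible set meets a given threshold, with numerical inputs given as rationals in binary.

\section{Reduction from vertex cover and establishing complexity}\label{sec:main}
The first sentence of the next statement is the main theorem of \cite{source}.
Appendix \ref{apx:proofs} contains the proofs.

\begin{theorem}\label{thm:main}
The edge ID problem is NP-complete.
It remains so when $|Y|=1$, every weight is $1$, the bidirected edges form a tree, and no directed path has more than two edges.
\end{theorem}

Given an undirected graph $\HH$, we build an ADMG $\mathcal{T}(\HH)$ with query $Q[y]$.
Its vertices are $y$ and two copies $v,v'$ of each $v\in V^\HH$.
Its edges, all of weight $1$, are as follows.
\begin{enumerate}[label=\alph*.,leftmargin=*]
\item For each vertex $v\in V^\HH$, draw $y\leftrightarrow v\leftrightarrow v'\to y$.
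\item For each edge $\{u,v\}\in E^\HH$, draw $u\to v'$ and $v\to u'$.
\end{enumerate}
Figure \ref{fig:hedge} shows the result when $\HH$ is a single edge.
The point of the construction is that a directed path from $u$ to $y$ must pass through the primed copy of a neighbor of $u$ in $\HH$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node (u) at (-1.4,2.6) {$u$};
\node (v) at (1.4,2.6) {$v$};
\node (up) at (-1.4,1.1) {$u'$};
\node (vp) at (1.4,1.1) {$v'$};
\node (y) at (0,0) {$y$};
\draw[->] (u) -- (vp);
\draw[->] (v) -- (up);
\draw[->] (up) -- (y);
\draw[->] (vp) -- (y);
\draw[<->,dashed,blue] (u) -- (up);
\draw[<->,dashed,blue] (v) -- (vp);
\draw[<->,dashed,blue] (u) .. controls (-3,1.6) and (-2.4,0) .. (y);
\draw[<->,dashed,blue] (v) .. controls (3,1.6) and (2.4,0) .. (y);
\end{tikzpicture}
\caption{An edge $\{u,v\}$ of $\HH$ gives the hedge $\{y,u,u',v,v'\}$ in $\mathcal{T}(\HH)$.}
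\label{fig:hedge}
\end{figure}

\begin{proposition}\label{prp:vc}
$\HH$ has a vertex cover of size at most $k$ if and only if $\mathcal{T}(\HH)$ has a feasible set of at most $k$ edges.
\end{proposition}

Since the weights are uniform, the same instances serve for the probabilistic problems.

\begin{corollary}\label{cor:prob}
Problems \ref{pb:1} and \ref{pb:2} are NP-complete, even when $p_e=2/3$ for every edge $e$.
\end{corollary}

It is also observed in \cite{source} that the reduction from hitting set to MCIP \cite{mcip2} makes edge ID hard to approximate.
This consequence, too, can be obtained directly.

\begin{proposition}\label{prp:apx}
There is a constant $c>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the edge ID problem within a factor of $c\ln|V^\G|$.
This holds even when $|Y|=1$ and every weight is $1$.
\end{proposition}

\begin{remark}
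The path length two in Theorem \ref{thm:main} cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.
Suppose that every directed path has at most one edge.
A hedge for $Q[y]$ contains a vertex $u$ with $u\leftrightarrow y$, and now $u\to y$ as well.
Conversely, any such pair of edges makes $\{u,y\}$ a hedge.
These pairs are disjoint, so removing the cheaper edge of each pair is optimal.
\end{remark}

\section{Concluding remarks}
The hardness of edge ID can be seen without reference to experimental design, and it does not depend on some edges being more credible than others.
Two layers of variables above a single outcome already express vertex cover.
Like the original theorem, this is a worst-case statement, and it is consistent with the good performance of the heuristics in \cite{source} on random and real-world graphs.

\appendix
\section{Formal proofs}\label{apx:proofs}
Section \ref{apx:vc} proves the main theorem and its corollary, and Section \ref{apx:hs} proves Proposition \ref{prp:apx}.
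In both reductions the query is $Q[y]$.
By Fact \ref{fact:id}(a), a set $E$ is then feasible exactly when $\G\setminus E$ has no hedge for $Q[y]$.

\subsection{Reduction from vertex cover to edge ID}\label{apx:vc}

\begin{proof}[Proof of Proposition \ref{prp:vc}]
Let $\G=\mathcal{T}(\HH)$.

\emph{If part.}
Let $E$ be feasible.
For each edge in $E$, pick an endpoint other than $y$.
This endpoint is $v$ or $v'$ for some $v\in V^\HH$; put $v$ into a set $C$.
Then $|C|\le|E|$.
Suppose that an edge $\{u,v\}$ of $\HH$ has $u,v\notin C$.
Then no edge of $E$ has both endpoints in $X=\{y,u,u',v,v'\}$, so the paths
\[
u'\leftrightarrow u\leftrightarrow y\leftrightarrow v\leftrightarrow v',
\qquad u\to v'\to y,
\qquad v\to u'\to y
\]
survive in $\G\setminus E$.
They make $X$ a hedge, a contradiction.
Hence $C$ is a vertex cover.

\emph{Only if part.}
Let $C$ be a vertex cover, and let $E=\{y\leftrightarrow v : v\in C\}$, so that $|E|=|C|$.
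For $v\in C$, no bidirected edge of $\G\setminus E$ leaves $\{v,v'\}$, so neither copy of $v$ lies in a hedge.
On the other hand, any hedge contains a bidirected neighbor of $y$, which is an unprimed vertex $u$.
It also contains a child of $u$, which is $v'$ for some edge $\{u,v\}$ of $\HH$.
Since $u\in C$ or $v\in C$, there is no hedge in $\G\setminus E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an arbitrary instance, the weight and the feasibility of a proposed set $E$ can be checked in polynomial time by Fact \ref{fact:id}(b).
So the problem is in NP.

The graph $\mathcal{T}(\HH)$ has $2|V^\HH|+1$ vertices and $3|V^\HH|+2|E^\HH|$ edges, and is computable in polynomial time.
Its directed edges go from unprimed to primed copies and from primed copies to $y$.
Hence it is acyclic and its directed paths have at most two edges.
Its bidirected edges form the tree made of the paths $y\leftrightarrow v\leftrightarrow v'$.
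NP-hardness, under all the stated restrictions, now follows from Proposition \ref{prp:vc} and Fact \ref{fact:vc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prob}]
Both objectives are products of at most $|E^\G|$ rationals of the form $p_e$ or $1-p_e$, so both problems are in NP by Fact \ref{fact:id}(b).
Take $\G=\mathcal{T}(\HH)$ and $p_e=2/3$ for all $e$.
The two objectives become
\[
(2/3)^{|E^\G|}\,2^{-|E|}\qquad\text{and}\qquad 3^{-|E|}.
\]
They reach the respective thresholds $(2/3)^{|E^\G|}2^{-k}$ and $3^{-k}$ exactly when $|E|\le k$.
These thresholds have polynomial bit length, so Proposition \ref{prp:vc} and Fact \ref{fact:vc} give NP-hardness.
\end{proof}

\subsection{Reduction from hitting set to edge ID}\label{apx:hs}
A \emph{hitting set} for nonempty subsets $S_1,\dots,S_m$ of a finite set $U$ is a set $C\subseteq U$ that meets every $S_i$.
We measure the size of an instance by $N=1+|U|+\sum_i|S_i|$.
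Hitting set is set cover with the roles of sets and elements exchanged, so the hardness of set cover \cite{dinur} gives the following: there is a constant $c>0$ such that approximating the minimum hitting set within a factor of $c\ln N$ is NP-hard.

\begin{proof}[Proof of Proposition \ref{prp:apx}]
Build $\G$ on $N$ vertices: $y$, the elements $u\in U$, and a copy $u^i$ of $u$ for each $i$ with $u\in S_i$.
All edges have weight $1$.
\begin{enumerate}[label=\alph*.,leftmargin=*]
\item Draw $y\leftrightarrow u$ for each $u\in U$, and $u\leftrightarrow u^i$ for each copy $u^i$.
\item For each $i$, draw a directed path $\pi_i$ that visits the copies $u^i$, $u\in S_i$, in any order and then ends at $y$.
Draw a directed edge from each $u\in S_i$ to the first vertex of $\pi_i$.
\end{enumerate}
The graph is acyclic, since the elements of $U$ have no parents and the paths $\pi_i$ share only their last vertex.

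Let $E$ be feasible.
For each edge in $E$, pick an endpoint other than $y$.
It is an element $u\in U$ or a copy of one; put that element into $C$.
Then $|C|\le|E|$.
If $C$ missed $S_i$, then no edge of $E$ would have both endpoints in $X=\{y\}\cup S_i\cup\{u^i:u\in S_i\}$.
Every vertex of $X\setminus\{y\}$ has a bidirected path to $y$ in $\G[X]$ by step a and a directed one by step b, so $X$ would be a hedge in $\G\setminus E$.
Hence $C$ is a hitting set.

Conversely, let $C$ be a hitting set, and let $E=\{y\leftrightarrow u:u\in C\}$.
In $\G\setminus E$, no copy of an element of $C$ has a bidirected path to $y$, so no such copy lies in a hedge.
Any hedge contains a bidirected neighbor $u\in U$ of $y$, together with a directed path from $u$ to $y$.
That path runs through the whole of some $\pi_i$, and hence through a copy of an element of $C\cap S_i$.
So there is no hedge, and $E$ is feasible with $|E|=|C|$.

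The two instances therefore have the same optimum, and any feasible set can be converted in polynomial time into a hitting set that is no larger.
Since $|V^\G|=N$, a $c\ln|V^\G|$-approximation for edge ID would give a $c\ln N$-approximation for hitting set.
\end{proof}

\end{document}
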